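# OPTIMAL RECORDS AND AN AUDIT THRESHOLD UNDER PARTIAL OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A reviser who may choose what to observe still has to decide how far to go beyond the observations. We study this choice for worst world log score gain under a trust budget $b$ and an audit budget $\beta$. For a uniform reference on $N$ states, we determine how much gain the best channel with $m$ outputs loses against a complete record. The loss is $\log(1+H)$ for an explicit max–min envelope $H$, up to an iterated logarithm of $H$ and uniformly in all four parameters. Small losses have a sharp threshold at $m/N+\beta/b=1$. Above it the audit does not change the order of the loss, and below it the audit binds for every channel. At $b=1/N$, slightly more than $\log N$ outputs make the loss vanish when $\beta=b$, whereas $\beta=0.99\,b$ requires asymptotically $N/100$ outputs. We also find the leading constant at small budgets. For any reference, partitions are the only channels under which commitment beyond the observations never helps. All results concern exactly known observed laws and unrestricted updates.

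## 1 INTRODUCTION

A forecaster regards $N$ kinds of morning as equally likely. It may install one instrument that shows one of $m$ readings each morning, and it will learn the frequency of every reading. One instrument sorts the mornings into groups, as a wet or dry lawn does. Another gives every kind of morning its own distribution of readings. Which should the forecaster install, and how much of the value of a complete record must it give up?

We ask this question in the framework of *Audit Frontiers and Finite Budget Rank Decisions under Partial Observations* (Anonymous, 2027). There a revision earns its smallest log score improvement among the worlds that fit the record. The trust budget limits its distance from the reference, and the audit budget limits its distance from the least committal law with the same observations. That paper fixes the channel and lets the budgets shrink. It notes two cases in which an unrestricted reviser needs no audit: partition channels, and large trust budgets. We let the reviser choose the channel, and find that commitment can then replace almost all of the outputs.

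Call the largest gain lost against a complete record the *shortfall* of a channel. We prove three things about it.

- **An envelope in budgets and dimensions** (Section 3). The least shortfall is $\log(1+H)+O(\log\log(3+H))$, with $H$ given in (5) and an absolute constant (Theorem 3.1).
- **A threshold between outputs and audit** (Section 4). On each side of the line $m/N+\beta/b=1$ we determine the shortfall up to constant factors, however small it is (Theorem 4.1). This gives the number of outputs needed for a vanishing shortfall (Corollary 4.2). At small budgets we find the leading constant (Theorem 4.3).
- **The value of commitment** (Section 5). A positive audit raises the gain at some record unless the channel is equivalent to a partition (Proposition 5.1). A rigidity estimate for sparse sets (Lemma 5.2) shows that no choice of channel can substitute for the audit.

Table 1: The least shortfall $R$, with $\kappa=m/N$ and $\theta=\beta/b$. The theorems state the exact ranges.

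| Setting | Least shortfall | Result |
|---|---|---|
| All parameters | $\log(1+H)+O(\log\log(3+H))$ | Theorem 3.1 |
| $\kappa+\theta<1$ | $\asymp\log(1+\sqrt H)$ | Theorem 4.1(i) |
| $\kappa+\theta>1$, or $\theta=1$ | $\asymp\log(1+\sqrt{H_{\rm obs}})$, with no dependence on $\beta$ | Theorem 4.1(ii) |
| $bN\to0$ | $(1-\Psi(\kappa,\theta)+o(1))\sqrt{2bN}$ | Theorem 4.3 |

Earlier work describes the edges of this problem (Appendix A). With unlimited trust, the shortfall is the maximal divergence from an exponential family, and partitions are optimal when $m$ divides $N$ (Rauh, 2013). With infinitesimal trust, the cases $\beta=0$ and $\beta=b$ lead to the Kolmogorov and Gelfand widths of the $\ell_1$ ball (Pinkus, 1985; Kashin, 1977; Garnaev & Gluskin, 1984). We use the Gelfand upper bound as it stands. Our additions are the law at all finite budgets, the threshold, and the audit lower bound beyond the range where divergence is quadratic.

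## 2 THE DESIGN PROBLEM AT A FINITE INTERFACE

Let $p_0$ be a positive law on $N$ states and $K$ a column stochastic channel. For a feasible record $r$, let $\mathcal C_r$ be the set of laws $p$ with $Kp=r$, and let $\pi_r$ minimize $\mathrm{KL}(\cdot\|p_0)$ on this fiber. Following Anonymous (2027), a positive law $q$ has gain, trust cost and audit

$$\Gamma(q;r)=\min_{p\in\mathcal C_r}\mathbb E_p\log\frac q{p_0},\qquad D(q)=\mathrm{KL}(q\|p_0),\qquad B(q)=\mathrm{KL}(q\|\pi_{Kq}).\tag{1}$$

Put $V=\operatorname{range}(K^\top)$. The projection $\pi_{Kq}$ is positive, and $\log(\pi_{Kq}/p_0)\in V$. The Pythagorean identity (Csiszár, 1975) gives

$$D(q)=D(\pi_{Kq})+B(q),\qquad B(q)\le\mathrm{KL}(q\|q')\quad\text{whenever }\log(q'/p_0)\in V.\tag{2}$$

**Channels as subspaces.** The fibers and both costs depend on $K$ only through $V$. Every subspace containing $\mathbf 1$ and having dimension $d\le m$ comes from a channel with at most $m$ outputs. Indeed, choose a basis $\mathbf 1,k_1,\dots,k_{d-1}$ with $0\le k_j\le1/d$, and use the rows $k_1,\dots,k_{d-1},\mathbf 1-\sum_jk_j$.

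**The shortfall.** The values of a partial and of a complete record are

$$G_K(b,\beta;r)=\sup_{D(q)\le b,\ B(q)\le\beta}\Gamma(q;r),\qquad F_b(p)=\sup_{D(q)\le b}\mathbb E_p\log\frac q{p_0},\tag{3}$$

where $q$ ranges over positive laws. Under a complete record every update has zero audit. For every $p\in\mathcal C_r$ we have $0\le G_K(b,\beta;r)\le F_b(p)$. Define

$$R_K(b,\beta)=\sup_p\{F_b(p)-G_K(b,\beta;Kp)\},\qquad R=R(b,\beta)=\inf_KR_K(b,\beta),\tag{4}$$

with the infimum over channels having at most $m$ outputs.

**Assumption 2.1** (A uniform reference). Except in Proposition 5.1, $p_0$ is uniform. The parameters satisfy $1\le m<N$, $b>0$ and $0\le\beta\le b$.

By (2), the choice $\beta=b$ already removes the audit constraint. We write

$$\kappa=m/N,\qquad\theta=\beta/b,\qquad\ell=\log(eN/m),\qquad w=\min\{1,\ell/m\}.$$

Norms and inner products without subscripts are Euclidean. The orthogonal projection onto $U$ is $P_U$, the uniform law on $S$ is $u_S$, and $\mathbb R^O$ is the space of vectors supported on $O$. The letter $C$ denotes absolute constants that may change between lines.

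## 3 THE LEAST SHORTFALL UNDER TWO BUDGETS

A record can lose gain in two ways. It can confuse a concentrated world with a diffuse one, or it can reveal a concentration that the audit forbids the reviser to follow. With $b/0=\infty$, the corresponding scales are

$$H_{\rm obs}=\min\Big\{\frac Nm,\ wbN\Big\},\qquad H_{\rm aud}=\min\Big\{\frac Nm,\ bN,\ \frac b\beta\Big\},\qquad H=\max\{H_{\rm obs},H_{\rm aud}\}.\tag{5}$$

**Theorem 3.1** (A uniform envelope for the best record). *There is an absolute constant $C$ such that, for all $N,m,b,\beta$,*

$$\log(1+H)-C\log\log(3+H)\ \le\ R(b,\beta)\ \le\ \log(1+H)+C.\tag{6}$$

The upper bound takes the better of a balanced partition and a channel whose fibers have small Euclidean diameter (Appendix C). Appendices D and E prove the two lower bounds, each over all channels. Appendix F assembles the proofs of the main statements.

The iterated logarithm cannot be dropped from the lower bound. At $m=b=1$ we have $H=N$, while Proposition C.1(a) gives $R\le\log N-\log\log N+C$. No growing term can be subtracted from the upper bound either, since $R\ge\log(N/m)$ for $b\ge\ell$ by (19).

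**Corollary 3.2** (Exponents along power schedules). *Let $m=\lfloor N^\mu\rfloor$, $b=N^{-\xi}$ and $\beta=b^\alpha$, with fixed $0\le\mu<1$, $0\le\xi\le1$ and $\alpha\ge1$. Then*

$$\lim_{N\to\infty}\frac R{\log N}=\max\big\{1-\mu-\xi,\ \min\{1-\mu,\ 1-\xi,\ (\alpha-1)\xi\}\big\}.\tag{7}$$

For example, take $\mu=2/3$ and $\xi=1/2$. The exponent is zero at $\alpha=1$. At $\alpha\ge5/3$, every channel loses a factor of at least $N^{1/3-o(1)}$ in guaranteed perplexity in some world.

## 4 A THRESHOLD BETWEEN OUTPUTS AND AUDIT

An additive error cannot decide whether a record is nearly as good as a complete one. That question needs multiplicative estimates, and these have two phases.

**Theorem 4.1** (The two phases). *Fix $\varepsilon>0$ and let $\kappa\le1-\varepsilon$. The following hold with constants depending only on $\varepsilon$.*

- *(i) If $\kappa+\theta\le1-\varepsilon$, then $R\asymp\log(1+\sqrt H)$.*
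- *(ii) If $\kappa+\theta\ge1+\varepsilon$, or if $\theta=1$, then $R\asymp\log(1+\sqrt{H_{\rm obs}})$.*

A useful update raises a small set of states. Under a random channel, the information projection of such an update retains at least a fraction close to $\kappa$ of its trust cost. By (2), the audit is the remaining fraction. Proposition C.3 proves this even when individual scores are large. Proposition E.1 shows that no channel retains appreciably more for every sparse world.

**Corollary 4.2** (Outputs needed for a vanishing shortfall). *Let $N\to\infty$ with $b\to0$, $bN\ge1$ and $m/N\to\kappa_*<1$. Let $\beta=\theta b$ for a fixed $\theta\in[0,1]$.*

- *(i) If $\theta<1$, then $R\to0$ exactly when $\kappa_*\ge1-\theta$.*
- *(ii) If $\theta=1$, then $R\to0$ exactly when $m/(bN\log(1/b))\to\infty$.*

For smaller trust budgets the leading term is explicit. For $\kappa,\theta\ge0$ put

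$$\Psi(\kappa,\theta)=\begin{cases}\sqrt{\kappa(1-\theta)}+\sqrt{\theta(1-\kappa)},&\kappa+\theta\le1,\\ 1,&\kappa+\theta\ge1.\end{cases}\tag{8}$$

The first branch equals $\sin(\arcsin\sqrt\kappa+\arcsin\sqrt\theta)$. Thus $\Psi$ is continuous, nondecreasing in each argument, and below one exactly when $\kappa+\theta<1$. Splitting vectors along a subspace $U$ and its complement gives, for $x\ne0$,

$$\max\{\langle x,z\rangle:\|z\|\le1,\ \operatorname{dist}(z,U)^2\le\theta\}=\|x\|\,\Psi\big(\|P_Ux\|^2/\|x\|^2,\ \theta\big).\tag{9}$$

**Theorem 4.3** (The leading constant at small budgets). *Let $N\to\infty$ with $bN\to0$, $w\to0$, $\kappa\to\kappa_*$ and $\theta\to\theta_*$. Then*

$$R(b,\beta)/\sqrt{2bN}\ \longrightarrow\ 1-\Psi(\kappa_*,\theta_*).$$

The condition $w\to0$ is automatic when $\kappa_*>0$. The limit is symmetric in the fraction of outputs and the fraction of trust that may be spent on audit.

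## 5 WHAT DECIDES THE VALUE OF COMMITMENT

Say that $K$ is *equivalent to a partition* if $V$ consists of the functions that are constant on the blocks of some partition. Anonymous (2027, Section 7) observes that an unrestricted reviser gains nothing from audit under a partition. The converse also holds.

**Proposition 5.1** (Only partitions make commitment useless). *Let $p_0$ be any positive law. If $K$ is equivalent to a partition, then $G_K(b,\beta;r)$ does not depend on $\beta$. Otherwise some feasible record $r$ satisfies*

$$\liminf_{b\downarrow0}\frac{G_K(b,b;r)}{G_K(b,0;r)}>1.$$

Every partition therefore has shortfall at least $R(b,0)$ at every audit budget. The savings of Sections 3 and 4 require both a stochastic channel and a positive audit.

The main difficulty in the lower bounds is that deleting a state has bounded cost. A score of $-\infty$ on one state costs only about $1/N$ in trust. Suppose a channel observes $1$, $i$ and $i^2$ on a block of states. The zero audit score $t-\lambda(i-j)^2$, with $\lambda$ large, raises any chosen state $j$ and deletes the rest of its block. A quadratic expansion of the costs misses such updates. We must therefore allow the reviser to enlarge $V$ by coordinates chosen after the world is known.

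**Lemma 5.2** (Random sparse sets are rigid). *For every $0<\delta<1$ there are constants $0<a<1\le A$ with the following property. Let $U\subset\mathbb R^n$ be a subspace, let $1\le s\le n$, and let $S$ be a uniformly random set of $s$ coordinates. Then*

$$\Pr\{\|P_U\mathbf 1_S\|^2\ge\delta s\}\le\Big[A\Big(\frac{\dim U+s}n\Big)^a\Big]^s,\tag{10}$$

$$\Pr\Big\{\max_{|O|\le as}\|P_{U+\mathbb R^O}\mathbf 1_S\|^2\ge\|P_U\mathbf 1_S\|^2+\delta s\Big\}\le\Big[A\Big(\frac sn\Big)^a\Big]^s.\tag{11}$$

The number of free coordinates in (11) is a fixed fraction of $s$, however small $s/n$ is. This is why the threshold holds for every trust schedule in Corollary 4.2. Appendix E proves the lemma.

## 6 SCOPE AND OUTLOOK

The quantitative results use a uniform reference and an exactly known record. Our stochastic channels may be poorly conditioned, so estimating their records may take many samples. Their existence is proved probabilistically, and the constants are not optimized. The lower bounds persist when the partially informed reviser has fewer updates available, but the upper bounds need not.

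Two finer questions remain. We do not determine $R$ up to an additive constant. On the line $\kappa+\theta=1$ with $0<\theta<1$, Corollary 4.2 shows that $R$ vanishes but does not give its rate.

## AI USE STATEMENT

A language model formulated the question, derived the proofs and wrote this paper. The proofs have not been machine checked, and no experiments were run.

## A RELATED WORK

**Audit frontiers.** The gain and the two budgets come from Anonymous (2027). Its envelope covers singular update sets, with constants and a validity radius that depend on the channel and the record. Such a local statement cannot compare channels as $N$ grows. Our envelope allows all updates and has absolute constants at every budget.

**Divergence from exponential families.** When $b\ge\log N$, the robust Bayes solution (Grünwald & Dawid, 2004) turns $R_K$ into $\sup_p\mathrm{KL}(p\|\pi_{Kp})$. Ay (2002) introduced this maximization. Rauh (2013) minimizes it over families and obtains $\log(N/m)$ when $m$ divides $N$. Our partition bound and (19) are finite trust versions of that endpoint. Bec et al. (2026) show that the agreement of moment matching and projection, used in (2), singles out KL among smooth $f$-divergences.

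**Widths and sparse recovery.** The gap between linear and nonlinear recovery of the $\ell_1$ ball is classical. Its Euclidean Kolmogorov width is $\sqrt{1-m/N}$, by a trace argument that we reuse in Proposition E.1 (Pinkus, 1985). Its Gelfand width has order $\sqrt w$. Donoho & Tanner (2005) treat sparse nonnegative vectors, and Pitkow (2012) applies compressed sensing to probability laws. The covering step in Lemma D.1 follows the volume arguments of Foucart et al. (2010) and Do Ba et al. (2010). Lemma C.2 is the standard restricted isometry argument (Baraniuk et al., 2008). Its consequence (18) is the spread property of Guruswami et al. (2010).

**Rigidity and projections.** Malykhin (2022) proves that vectors with independent coordinates, each far from constant, resist low dimensional approximation even when some coordinates are discarded. Very sparse indicators do not satisfy that hypothesis uniformly. Our Lemma 5.2 uses decoupling by random splitting (Bourgain & Tzafriri, 1987), and Proposition E.2 uses an auxiliary sample in the manner of Vapnik & Chervonenkis (1971). Proposition 5.1 rests on the classical link between positive projections and conditional expectations (Douglas, 1965).

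## B SCORES AND SCALAR ESTIMATES

Put

$$\varphi(t)=te^t-e^t+1=\int_0^txe^x\,dx=t^2\int_0^1xe^{xt}\,dx.$$

The ratio $\varphi(t)/t^2$ is increasing, and $\varphi(-1)>1/4$. For every real $t$,

$$\varphi(t)\ge\tfrac12t^2e^{\min\{t,0\}},\qquad\varphi(t)\ge\tfrac14\min\{t^2,1\}.\tag{12}$$

On $[0,\infty)$ the function $\varphi$ is increasing and convex. Let $f$ be its concave inverse there. Then $f(1)=1$, and $f(c)/\sqrt c$ is decreasing with limit $\sqrt2$ at zero. Using also $e^t\le\varphi(t)$ for $t\ge2$ and $\varphi(t)\le te^t$ for $t\ge0$, we obtain

$$\min\{1,\sqrt c\}\le f(c)\le\min\{\sqrt{2c},\ 2+\log(1+c)\},\qquad f(c)\ge\log c-\log\log c\quad(c\ge e).\tag{13}$$

For $h\in\mathbb R^N$, not necessarily centered, write $\psi(h)=\log\mathbb E_{p_0}e^h$ and $q_h=p_0e^{h-\psi(h)}$. Direct substitution gives

$$\frac1N\sum_i\varphi(h_i)=e^{\psi(h)}D(q_h)+\varphi(\psi(h)).\tag{14}$$

If $q$ meets both budgets, put $h=\log(Nq)$ and $g=\log(N\pi_{Kq})\in V$. By (2), (14) and the definition of $B$,

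$$\sum_i\varphi(h_i)\le bN,\qquad\sum_i\varphi(g_i)\le bN,\qquad\sum_ie^{g_i}\varphi(h_i-g_i)=NB(q)\le\beta N.\tag{15}$$

**Lemma B.1** (Nonnegative scores). *Let $\mathcal A_b=\{h\ge0:\sum_i\varphi(h_i)\le bN\}$.*

- *(a) Every $h\in\mathcal A_b$ has $D(q_h)\le b$, $0\le\psi(h)\le f(b)$ and $\|h\|^2\le2bN$.*
- *(b) $F_b(p)\le\sup\{\langle p,h\rangle:h\in\mathcal A_b,\ \psi(h)\le\log2\}$.*
- *(c) $F_b(p)\ge p(S)f(bN/|S|)-f(b)$ for every nonempty set $S$.*
- *(d) If $\nu\ge0$ has total mass at most $\zeta\in(0,1]$ and entries at most $y/N$, then $\langle\nu,h\rangle\le\sqrt\zeta\,f(by)$ for every $h\in\mathcal A_b$.*

*Proof.* Part (a) follows from (12) and (14). For (b), given $q$ with $D(q)\le b$, take $h=(\log Nq)_+$ and note that $e^h\le1+Nq$. For (c), apply (a) to $h=f(bN/|S|)\mathbf 1_S$. For (d), Jensen's inequality and $\varphi(0)=0$ give $\varphi(\langle\nu,h\rangle/\zeta)\le by/\zeta$. Hence $\langle\nu,h\rangle\le\zeta f(by/\zeta)\le\sqrt\zeta f(by)$. □

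## C CHANNELS AND FEASIBLE UPDATES

### C.1 Bounds at every budget

We use the theorem of Kashin (1977) and Garnaev & Gluskin (1984), in the form of Foucart et al. (2010, Theorem 1.1). For $1\le d<N$, some $d\times N$ matrix has

$$\|v\|^2\le C\min\{1,\log(eN/d)/d\}\,\|v\|_1^2$$

throughout its kernel. Take $d=m-1$ and add $\mathbf 1$ to the row space. This gives a channel with at most $m$ outputs such that

$$\|p-p'\|\le C\sqrt w\quad\text{for all laws with }Kp=Kp'.\tag{16}$$

For $m=1$, (16) is trivial.

**Proposition C.1** (Four upper bounds).

- *(a) $R(b,\beta)\le f(bN)$.*
- *(b) $R(b,\beta)\le\log\lceil N/m\rceil$.*
- *(c) With $c=wbN$, $R(b,b)\le\min\{C\sqrt c,\ \log(1+c)+C\}$.*
- *(d) If $\beta\le b'\le b$ and $b'>0$, then $R(b,\beta)\le R(b',\beta)+\log(b/b')$.*

*Proof.* (a) Parts (b) and (d) of Lemma B.1 give $F_b\le f(bN)$, and $G_K\ge0$.

(b) Use a partition into blocks of size at most $\lceil N/m\rceil$. Given $q$, let $\bar q$ be its average on each block. Then $D(\bar q)\le D(q)$, $B(\bar q)=0$ and $\bar q\ge q/\lceil N/m\rceil$. The expected log score of $\bar q$ is constant on each fiber.

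(c) Use the channel of (16). Let $h$ be as in Lemma B.1(b), and let $\tau\ge0$. For $t\ge\tau$ we have $\varphi(t)\ge e^\tau(t-\tau)^2/2$, so $\|(h-\tau)_+\|^2\le2bNe^{-\tau}$. Write $h=\min\{h,\tau\}+(h-\tau)_+$. Whenever $Kp'=Kp$,

$$\langle p-p',h\rangle\le\tau+C\sqrt{ce^{-\tau}}.$$

The update $q_h$ is feasible, so

$$R(b,b)\le\tau+C\sqrt{ce^{-\tau}}+\min\{\sqrt{2b},\log2\}.$$

Since $b\le c$, the choices $\tau=0$ and $\tau=\log(1+c)$ give the claim.

(d) Put $\lambda=b'/b$. If $D(q)\le b$, the mixture $(1-\lambda)p_0+\lambda q$ has trust cost at most $b'$ and dominates $\lambda q$. Thus $F_{b'}\ge F_b+\log\lambda$. Finally, $G_K$ is nondecreasing in the trust budget. □

### C.2 Above the threshold

**Lemma C.2** (A channel that sees every sparse vector). *For every $\eta\in(0,1)$ there are $\sigma>0$ and $N_0$ such that, for $N\ge N_0$ and every $m$, some channel with at most $m$ outputs satisfies*

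$$\|P_Vx\|^2\ge(\kappa-\eta)\|x\|^2\quad\text{whenever }|\operatorname{supp}x|\le\sigma N.\tag{17}$$

*If $\kappa'=\kappa-\eta>0$, then every $v\in\ker K$ and every set $T$ with $|T|\le\sigma N$ satisfy*

$$\|v_{T^c}\|^2\ge\kappa'\|v\|^2,\qquad\|v\|^2\le\frac{\|v\|_1^2}{\kappa'\sigma N}.\tag{18}$$

*Proof.* Let $P$ project onto a uniformly random subspace of dimension $m-1$. For a fixed unit vector $x$, the variable $\|Px\|^2$ has mean $(m-1)/N$ and is distributed as a 2-Lipschitz function of a uniform point on the sphere. By Lévy's inequality, it deviates from its mean by more than $\eta/4$ with probability at most $2e^{-\eta^2N/C}$.

Put $k=\lfloor\sigma N\rfloor$. The unit spheres of the coordinate subspaces of dimension $k$ have $1/4$-nets with at most $(9eN/k)^k$ points in total. For small $\sigma$ and large $N$, some $P$ has deviation at most $\eta/4$ at all these points. The largest absolute value of a quadratic form on a sphere is at most twice its largest absolute value on such a net. Adding $\mathbf 1$ to the subspace and taking $N\ge2/\eta$ proves (17).

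For $v\in\ker K=V^\perp$,

$$\|v_T\|^2=\langle v,(I-P_V)v_T\rangle\le\sqrt{1-\kappa'}\,\|v\|\,\|v_T\|.$$

This gives the first part of (18). For the second, let $T$ index the $k$ largest entries of $|v|$. Then $\|v_{T^c}\|^2\le\|v\|_1^2/(k+1)$. □

**Proposition C.3** (The audit does not bind). *If $\kappa+\theta\ge1+\varepsilon$, then $R\le C_\varepsilon\min\{1,\sqrt b\}$, where $C_\varepsilon$ depends only on $\varepsilon$.*

*Proof.* Here $\kappa\ge\varepsilon$. Apply Lemma C.2 with $\eta=\varepsilon/2$, and put $\tau=\sqrt{4b/\sigma}$. Parts (a) and (b) of Proposition C.1 settle the cases $N<N_0$ and $\tau>\varepsilon/2$. Assume that neither occurs.

**A sparse update.** Fix $p$. Choose a maximizer of $\langle p,\cdot\rangle$ on $\mathcal A_b$, and set to zero its entries that are at most $\tau$. The resulting $h\in\mathcal A_b$ has $\langle p,h\rangle\ge F_b(p)-\tau$. By (12), it has at most $\sigma N/2$ nonzero entries.

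**Its audit.** Put $g=\log(N\pi_{Kq_h})+\psi(h)$. Then $\psi(g)=\psi(h)$ and $v=e^h-e^g\in\ker K$. Let $X=\sum_i\varphi(h_i)$ and $Y=\sum_i\varphi(g_i)$. By (2) and (14),

$$X-Y=Ne^{\psi(h)}B(q_h)\ge NB(q_h).$$

In particular $Y\le X\le bN$. The set $T=\{i:h_i>0\text{ or }g_i>\tau\}$ therefore has at most $\sigma N$ elements. Split the sum defining $Y$ as $Y_T+Y_{T^c}$.

The function $x\mapsto\varphi(\log x)$ vanishes with its derivative at $x=1$ and has second derivative $1/x$. Hence $\|v_{T^c}\|^2\le2e^\tau Y_{T^c}$. On $[1,\infty)$ its square root is increasing and $2^{-1/2}$-Lipschitz, by (12). Since $h_i\ge0$, this gives

$$\sqrt{\varphi(h_i)}\le\sqrt{\varphi(g_i)}+|v_i|/\sqrt2,$$

where for $g_i<0$ we compare $e^{h_i}$ with $1$. Minkowski's inequality, (18) and Cauchy–Schwarz now yield

$$\sqrt X\le\sqrt{Y_T}+\frac{\|v_T\|}{\sqrt2}\le\sqrt{Y_T}+\sqrt{e^\tau\frac{1-\kappa'}{\kappa'}Y_{T^c}}\le\sqrt{\frac{e^\tau Y}{\kappa'}}.$$

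Thus $Y\ge(\kappa'-\tau)X\ge(1-\theta)X$, and $B(q_h)\le\theta X/N\le\beta$.

**Its gain.** By (18), every fiber has diameter at most $2/\sqrt{\kappa'\sigma N}$. Lemma B.1(a) gives

$$\Gamma(q_h;Kp)\ge F_b(p)-\tau-\frac{2\sqrt{2bN}}{\sqrt{\kappa'\sigma N}}-\sqrt{2b}\ge F_b(p)-C_\varepsilon\sqrt b.\qquad\square$$

## D WORLDS THAT NO CHANNEL SEPARATES

Fix any channel with at most $m$ outputs. The bounds in this appendix hold at every audit budget.

The fiber of $Kp_0$ contains $p_0$, so its value is zero. A vertex $p$ of this fiber is supported on some set $S$ of $m$ states. The update $(1-t)p_0+tu_S$ gains $\log(1+t(1/\kappa-1))$ under $p$. Its trust cost is at most $t^2/\kappa$ by the $\chi^2$ bound, and at most $t\ell$ by convexity. Take $t=\min\{1,\sqrt{b\kappa}\}$ and then $t=\min\{1,b/\ell\}$, reading $t=1$ as a limit. We obtain

$$R_K\ge\log\big(1+(1-\kappa)\min\{1,\sqrt{bN/m}\}\big),\qquad R_K\ge\log\Big(\frac Nm\min\{1,b/\ell\}\Big).\tag{19}$$

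To recover the logarithm in $w$, we use worlds that are only approximately sparse.

**Lemma D.1** (Hidden concentration). *Let $0<\delta\le1/8$ and $\ell\ge4\delta^{-3}$, and put $M=\sqrt{N/m}$. For some $c\ge\max\{bN/m,\ \delta^3wbN/5\}$,*

$$R_K\ge(1-3\delta)f(c)-2f(bM).\tag{20}$$

*Proof.* Put $s=\lceil4m/(\delta^3\ell)\rceil$ and $c=bN/s$. Then $s\le m$ and $s\le5/(\delta^3w)$, which gives the stated bounds on $c$.

**Two worlds with one record.** Let $\mathcal F$ be the convex set of laws whose entries are at most $1/s$. The symmetric convex set $K(\mathcal F-\mathcal F)$ is the unit ball of a normed space of dimension at most $m$. The points $Ku_S$ with $|S|=s$ lie in a translate of this ball. By volume, a maximal $\delta$-separated subset of these points has at most $(3/\delta)^m$ elements.

Hence some $Ku_{S_0}$ lies within distance $\delta$ of $Ku_S$ for all $S$ in a family $\mathcal S$ of size at least $(\delta/3)^m\binom Ns$. Let $\bar p$ be the average of $u_S$ over $\mathcal S$. By convexity there are $\nu,\nu'\in\mathcal F$ with $K\bar p-Ku_{S_0}=\delta K(\nu-\nu')$. The worlds

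$$p=\frac{u_{S_0}+\delta\nu}{1+\delta},\qquad p'=\frac{\bar p+\delta\nu'}{1+\delta}$$

therefore have the same record.

**The average is diffuse.** List a uniformly random member of $\mathcal S$ in uniformly random order. Each of the $s$ entries has law $\bar p$. The list has entropy $\log(s!\,|\mathcal S|)$, and $s!\binom Ns\ge(N/e)^s$. Subadditivity of entropy gives

$$D(\bar p)\le1+\frac ms\log\frac3\delta.$$

Let $\zeta$ be the mass that $\bar p$ puts on entries above $M/N$. Since $x\log x\ge-1$ and $s\le m$,

$$\zeta\log M\le D(\bar p)+1\le\frac ms\Big(2+\log\frac3\delta\Big)\le\frac m{s\delta}\le\frac{\delta^2\ell}4.$$

As $\log M=(\ell-1)/2\ge\ell/4$, it follows that $\zeta\le\delta^2$.

**The two gains.** Apply Lemma B.1(d) separately to the large entries of $\bar p$, to its remaining entries, and to $\nu'$. Since $\bar p,\nu'\in\mathcal F$, parts (b) and (c) of that lemma give

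$$F_b(p')\le\frac{2\delta f(c)+f(bM)}{1+\delta},\qquad F_b(p)\ge\frac{f(c)}{1+\delta}-f(b).$$

Finally, $R_K\ge F_b(p)-F_b(p')$. □

**Proposition D.2** (The observation bound). *If $\kappa\le1-\varepsilon$, then $R\ge c_\varepsilon\min\{1,\sqrt{H_{\rm obs}}\}$ for some $c_\varepsilon>0$ depending only on $\varepsilon$. If $L=\log H_{\rm obs}$ exceeds an absolute constant, then $R\ge L-C\log L$.*

*Proof.* If $\ell<2048$ or $bN\ge m$, the first claim follows from (19) and $w\le\ell/m$. Otherwise use Lemma D.1 with $\delta=1/8$. Then $bM=(bN/m)/M\le\min\{1,c\}/M$ and $M\ge e^{512}$. By (13) and (20), $R\ge\frac12\min\{1,\sqrt c\}$, which proves the first claim.

For the second claim, suppose first that $\ell<4L^3$. Then (19) gives $R\ge\log(H_{\rm obs}/\ell^2)\ge L-C\log L$.

If $\ell\ge4L^3$, then $e^L<N/m$, so $e^L=wbN\ge bN/m$. Hence $bM\le e^L/M\le1$. Lemma D.1 with $\delta=1/L$ and (13) give

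$$R\ge(1-3/L)\,f\big(e^L/(5L^3)\big)-2\ge L-C\log L.\qquad\square$$

## E WORLDS THAT A SMALL AUDIT CANNOT FOLLOW

### E.1 Proof of Lemma 5.2

Put $P=P_U$, $d=\dim U$, $a=\delta^2/512$ and $x=512(d+s)/(\delta^2n)$. We first show that

$$\Pr\{\|P\mathbf 1_S\|^2\ge\delta s\}\le(8x^{2a})^s.\tag{21}$$

We may assume $x\le1$, which forces $s\le n/2$. Draw the elements of $S$ in order, without replacement. Condition on the draws at a fixed set of positions, and let $Z$ be a set determined by those draws with $|Z|\le xn/2$. Each further draw lies in $Z$ with conditional probability at most $x$. So at least $2as$ further draws lie in $Z$ with probability at most $2^sx^{2as}$.

On the event in (21), either the diagonal or the off diagonal part of $\mathbf 1_S^\top P\mathbf 1_S$ is at least $\delta s/2$.

**A large diagonal part.** Since $P_{ii}\le1$, at least $\delta s/4\ge2as$ elements of $S$ lie in the fixed set $Z=\{i:P_{ii}\ge\delta/4\}$. This set has at most $4d/\delta\le xn/2$ elements. The probability of this case is at most $2^sx^{2as}$.

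**A large off diagonal part.** Under a uniformly random split $S=S_1\sqcup S_2$, the mean of $\mathbf 1_{S_2}^\top P\mathbf 1_{S_1}$ is a quarter of the off diagonal part. Some split therefore has $\sum_{i\in S_2}y_i\ge\delta s/8$, where $y=P\mathbf 1_{S_1}$.

Let $Z=\{i:y_i\ge\delta/16\}$. It is determined by $S_1$, and $\|y\|^2\le s$ gives $|Z|\le256s/\delta^2\le xn/2$. Moreover $\sum_{i\in S_2\cap Z}y_i\ge\delta s/16$. By Cauchy–Schwarz, $|S_2\cap Z|\ge\delta^2s/256=2as$. A union bound over the $2^s$ splits of the positions bounds the probability of this case by $4^sx^{2as}$.

This proves (21), and (10) follows for a suitable $A$.

**Free coordinates.** Write $U+\mathbb R^O$ as an orthogonal sum $U\oplus U_O$, where $\dim U_O\le|O|\le s$. The increase in (11) equals $\|P_{U_O}\mathbf 1_S\|^2$. There are at most $(en/(as))^{as}$ sets $O$ with $|O|\le as$. Applying (21) to each $U_O$ bounds the probability in (11) by

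$$\Big[8\Big(\frac{en}{as}\Big)^a\Big(\frac{1024\,s}{\delta^2n}\Big)^{2a}\Big]^s.$$

This has the required form. □

### E.2 Below the threshold

**Proposition E.1** (The audit binds). *For every $\eta>0$ there is $c_0\in(0,1)$ with the following property. If an integer $s$ satisfies $1\le s\le c_0N$ and $c=bN/s\le c_0$, then*

$$R\ge\sqrt{2c}\,\big(1-\Psi(\kappa,\theta)-\eta\big).$$

*Proof.* Fix a channel. Choose $\delta\in(0,1)$ small in terms of $\eta$, take $a$ and $A$ from Lemma 5.2, and then choose $c_0\le\delta$ small in terms of these constants.

**The world.** Let $S$ be a uniformly random set of $s$ states. Since $\operatorname{tr}P_V\le m$ and $P_V\mathbf 1=\mathbf 1$,

$$\mathbb E\|P_V\mathbf 1_S\|^2\le s(\kappa+s/N)\le s(\kappa+\delta).$$

By Markov's inequality, $\|P_V\mathbf 1_S\|^2\le s(\kappa+2\delta)$ with probability at least $\delta/3$. For small $c_0$, the probability in (11) is below $\delta/3$. Some $S$ therefore satisfies

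$$\|P_{V+\mathbb R^O}\mathbf 1_S\|^2\le(\kappa+3\delta)s\quad\text{for all }|O|\le as.$$

Take $p=u_S$.

**Every feasible update.** Let $q$ meet both budgets, with $h,g$ as in (15). Put $O=\{i:\min\{h_i,g_i\}<-\delta\}$. By (12), $|O|\le8cs/\delta^2\le as$. Let $h',g'$ be $h,g$ with their entries in $O$ set to zero. Then $g'\in V+\mathbb R^O$. Since $e^{g_i}\varphi(h_i-g_i)\ge\frac12e^{\min\{h_i,g_i\}}(h_i-g_i)^2$, (12) and (15) give

$$\|h'\|^2\le2e^\delta bN,\qquad\|h'-g'\|^2\le2e^\delta\theta bN.$$

Apply (9) to $h'$, and use $\sum_{i\in S\cap O}h_i\le\sqrt{|O|}\,\|h_+\|\le\sqrt{2bN|O|}$ for the remaining entries. This yields

$$\Gamma(q;Kp)\le\langle u_S,h\rangle\le\sqrt{2c}\,\Big(e^{\delta/2}\Psi(\kappa+3\delta,\theta)+\frac{\sqrt{8c_0}}\delta\Big).$$

On the other hand, $b\le c_0c$, so Lemma B.1(c) gives $F_b(p)\ge f(c)-\sqrt{2c_0c}$. The uniform continuity of $\Psi$ and the limit $f(c)/\sqrt{2c}\to1$ complete the proof. □

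### E.3 Large shortfalls

**Proposition E.2** (The audit bound). *If $L=\log H_{\rm aud}$ exceeds an absolute constant, then $R\ge L-C\log L$.*

*Proof.* Fix a channel. Take $a,A$ from Lemma 5.2 with $\delta=1/10$, and put $J=1+2/a$ and $c=e^L/L^J$. We take $L$ large throughout, so that $c\ge2$.

If $b\ge L^{-J}$, then $H_{\rm obs}\ge\min\{1,b\}N/m\ge c$, and Proposition D.2 gives the result. Assume $b<L^{-J}$, and put

$$s=\lceil bN/c\rceil,\qquad k=\lceil s/L\rceil,\qquad n=\lfloor ak/(8b)\rfloor.$$

Since $bN\ge e^L\ge c$, we have $bN/c\le s\le2bN/c\le N$. Also $k\le ak/(16b)\le n\le s/b\le N$. Using $e^L\le N/m$,

$$\frac{m+k}n\le\frac{16}a\Big(\frac{mb}k+b\Big)\le\frac{16}a\Big(\frac{Lcm}N+b\Big)\le\frac{32}aL^{1-J}.\tag{22}$$

**Few sets can be raised.** Call a set $Q$ of $k$ states *raised* if there are $t\ge1$ and $g\in V$ such that $\sum_i\varphi(g_i)\le bN$ and $t\le g_i\le2t$ on $Q$. Fix one witness $(t,g)$ for every raised set.

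Choose $Q$ uniformly among the sets of $k$ states. Choose $T$ uniformly among the sets of $n-k$ other states, and put $W=Q\cup T$. Suppose that $Q$ is raised. By (12), the conditional mean of $\sum_{i\in T}\min\{g_i^2,1\}$ is at most $4bn\le ak/2$. With conditional probability at least $1/2$, this sum is at most $ak$.

In that case $O=\{i\in T:|g_i|>1\}$ has at most $ak$ elements. Let $U\subset\mathbb R^W$ be the restriction of $V$ to $W$. The vector $y=g\mathbf 1_{W\setminus O}$ lies in $U+\mathbb R^O$ and satisfies $\langle\mathbf 1_Q,y\rangle\ge tk$ and $\|y\|^2\le5t^2k$. Hence

$$\|P_{U+\mathbb R^O}\mathbf 1_Q\|^2\ge k/5,$$

so one of the events in (10) and (11) occurs.

Given $W$, the set $Q$ is uniform among its subsets of size $k$. Lemma 5.2, (22) and $a(J-1)=2$ therefore give

$$\Pr\{Q\text{ is raised}\}\le4\big[A(32/a)^aL^{-2}\big]^k.$$

A set of $s$ states has at most $(eL)^k$ subsets of size $k$. For large $L$, a uniformly random set of $s$ states thus contains fewer than one raised subset in expectation. Fix a set $S$ of $s$ states that contains none, and take $p=u_S$.

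**The projection has bounded gain.** Let $q$ meet both budgets, with $h,g$ as in (15). We bound $\sum_{i\in S}(g_i)_+$ over three ranges.

- Entries below $1$ contribute at most $s$.
- For each dyadic $t$ with $1\le t\le L$, at most $k-1<s/L$ entries lie in $[t,2t]$. Together these contribute at most $4s$.
- Entries above $L$ satisfy $g_i\le2e^{-L}\varphi(g_i)$. They contribute at most $2bNe^{-L}\le2s$.

Thus $\langle u_S,g_+\rangle\le7$.

**The audit adds bounded gain.** Put $d_i=e^{g_i}\varphi(h_i-g_i)=\int_{g_i}^{h_i}(x-g_i)e^x\,dx$. If $h_i\ge(g_i)_+$, restricting this integral to $[(g_i)_+,h_i]$ shows that $d_i\ge\varphi(h_i-(g_i)_+)$. In every case, then, $h_i\le(g_i)_++f(d_i)$. We have $\beta N/s\le c\beta/b\le1$, because $c\le e^L\le b/\beta$. By (15) and the concavity of $f$,

$$\Gamma(q;Kp)\le\langle u_S,h\rangle\le7+f(\beta N/s)\le8.$$

Lemma B.1(c) and (13) give $F_b(p)\ge f(c/2)-1\ge L-C\log L$. Subtracting proves the proposition. □

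## F PROOFS OF THE MAIN STATEMENTS

*Proof of Theorem 3.1 and Corollary 3.2.* Since $w\le1$,

$$H=\min\{N/m,\ bN,\ \max\{wbN,\ b/\beta\}\}.$$

Parts (b) and (a) of Proposition C.1 give the upper bound for the first two entries of this minimum. For the third we may assume $\beta>0$. Part (d) with $b'=\beta$, followed by part (c), gives

$$R\le\log(b/\beta)+\log(1+w\beta N)+C=\log(b/\beta+wbN)+C.$$

For large $H$, the lower bound follows from Propositions D.2 and E.2. For bounded $H$, it follows from $R\ge0$. Substituting the power schedules into (5) and (6) gives (7). □

*Proof of Theorem 4.1.* In case (ii), Proposition D.2 gives the lower bound. When $\theta=1$, parts (b) and (c) of Proposition C.1 give the upper bound. When $\kappa+\theta\ge1+\varepsilon$, Proposition C.3 gives it, because $H_{\rm obs}\ge\min\{1,b\}$.

In case (i), Theorem 3.1 gives the upper bound for $H\ge1$. If $H<1$, then $H=bN$, and Proposition C.1(a) gives $R\le\sqrt{2H}$. Theorem 3.1 also gives the lower bound for large $H$. As $H\le bN$, it remains to bound $R$ below by a multiple of $\min\{1,\sqrt{bN}\}$.

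By compactness, $1-\Psi\ge2\eta$ on $\{\kappa+\theta\le1-\varepsilon\}$ for some $\eta>0$. Take $c_0$ from Proposition E.1 and put $s=\lceil bN/c_0\rceil$. If $s\le c_0N$, that proposition applies with $c\ge\min\{bN,c_0/2\}$, which suffices. Otherwise $N<1/c_0$ or $b>c_0^2/2$. In both cases $\min\{1,bN\}$ is at most a constant multiple of $\min\{1,b\}$, and Proposition D.2 applies. □

*Proof of Corollary 4.2.* (i) If $\kappa_*<1-\theta$, then $H\ge1$, and Theorem 4.1(i) keeps $R$ away from zero. If $\kappa_*\ge1-\theta$, then $\theta>0$. For every $\lambda\in(\theta,1)$ we have $\kappa_*+\theta/\lambda>1$. Propositions C.1(d) and C.3 at $b'=\lambda b$ give $\limsup R\le\log(1/\lambda)$. Now let $\lambda\uparrow1$.

(ii) Put $x=N/m$. Since $bN\ge1$, Theorem 4.1(ii) shows that $R\to0$ exactly when $bx\log(ex)\to0$. If $bx\log(1/b)\to0$, then eventually $x\le1/b$, and this condition holds. If instead $bx\log(1/b)$ is bounded away from zero along a subsequence, then $\log x\ge(1-o(1))\log(1/b)$ along it, and the condition fails. □

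*Proof of Theorem 4.3.* Proposition E.1 with $s=1$ gives the lower bound. For the upper bound put $t=\sqrt{2bN}$ and fix a world $p$. All errors below are uniform in $p$.

If $\kappa_*>0$, use the channel of Lemma C.2 with a fixed $\eta<\kappa_*$, and let $x$ keep the $\lfloor\sigma N\rfloor$ largest entries of $p$. If $\kappa_*=0$, use the channel of (16), and put $x=p$ and $\kappa'=0$. In both cases the fibers have diameter $o(1)$, $\|p-x\|=o(1)$, and $\|P_Vx\|^2\ge\kappa'\|x\|^2$.

Let $z$ attain (9) with $U=V$. Put $h=te^{-t}z$ and $g=P_Vh$. On the cube $[-t,t]^N$ every tilted law has entries at most $e^{2t}/N$, so the Hessian of $\psi$ is at most $(e^{2t}/N)I$ there. The divergence between two tilts is the Bregman divergence of $\psi$. Together with (2), this gives

$$D(q_h)\le\frac{e^{2t}\|h\|^2}{2N}\le b,\qquad B(q_h)\le\mathrm{KL}(q_h\|q_g)\le\frac{e^{2t}\|h-g\|^2}{2N}\le\beta.$$

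Also $\psi(h)\le\langle q_h,h\rangle\le t/\sqrt N$. Hence

$$\Gamma(q_h;Kp)\ge t\big(\|p\|\Psi(\kappa',\theta)-o(1)\big).$$

Lemma B.1 gives $F_b(p)\le t\|p\|$, and $\|p\|\le1$. Therefore $R/t\le1-\Psi(\kappa',\theta)+o(1)$. Letting $\eta\downarrow0$ when $\kappa_*>0$ completes the proof. □

*Proof of Proposition 5.1.* Suppose that $K$ is equivalent to a partition. On each block, $\pi_{Kq}/p_0$ is a weighted average of $q/p_0$. The worst world for $q$ places the mass of the block where $q/p_0$ is smallest. Thus $\Gamma(\pi_{Kq};r)\ge\Gamma(q;r)$, and (2) gives the first claim.

For the converse, work in $L^2(p_0)$, with inner product $\langle\cdot,\cdot\rangle_0$ and orthogonal projection $P$ onto $V$. Suppose that $P$ preserves nonnegativity. For $g\in V$ we then have $P|g|\ge|g|$. Both sides have the same mean, so $|g|\in V$. A subspace that contains the constants and is closed under absolute values contains the indicators of the level sets of its elements. It is therefore the space of a partition.

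If $K$ is not equivalent to a partition, there is consequently a world $p$ for which $x=P(p/p_0)$ has a negative entry. Put $r=Kp$. The densities of the worlds in $\mathcal C_r$ form the compact convex set $\{y\ge0:Py=x\}$. Let $y_*$ be its nearest point to $\mathbf 1$. Since $y_*\ne x$, orthogonality gives

$$\|y_*-\mathbf 1\|_0>\|x-\mathbf 1\|_0>0.$$

For centered scores, $D(q_h)$ and $\psi(h)$ both equal $\frac12\|h\|_0^2+O(\|h\|_0^3)$, and $h\to0$ as $D(q_h)\to0$. By the nearest point property, the unit score proportional to $y_*-\mathbf 1$ has mean at least $\|y_*-\mathbf 1\|_0$ in every compatible world. Scaling it to the trust budget gives

$$G_K(b,b;r)\ge(1-o(1))\sqrt{2b}\,\|y_*-\mathbf 1\|_0.$$

An update has zero audit exactly when its centered score $h$ lies in $V$, and its gain is then $\langle x-\mathbf 1,h\rangle_0-\psi(h)$. Hence $G_K(b,0;r)=(1+o(1))\sqrt{2b}\,\|x-\mathbf 1\|_0$, which proves the claim. □
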